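# Spherical Convolutional Neural Networks: A Matching Lower Bound for Each Network and Each Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spherical convolutional neural networks (Spherical CNNs) are equivariant to rotations. Gao, Gama and Ribeiro bounded their response to other perturbations of the sphere by a multiple of the distance to a rotation. This paper determines how far such a bound can be improved by choosing the network or by restricting the perturbation. We measure a diffeomorphism by its root-mean-square displacement modulo rotations plus its root-mean-square change of area. For each Spherical CNN that is not a function of the mean of its input, the worst-case response is comparable to this size, uniformly over all small diffeomorphisms, however fine their scale. We also find the least sensitivity that any network can have to a given smooth non-rigid flow. It is of order $\Delta/\log(eK/\Delta)$, where $\Delta$ is the selectivity of the network and $K$ is the product of its layer constants. Three-layer ReLU networks attain this order.

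**Keywords:** Spherical convolutional neural networks, rotation distance, diffeomorphism perturbations, lower bounds

## 1. Introduction

Panoramic images, range scans and the surfaces of 3D objects are naturally described by signals on the sphere. Spherical CNNs [2, 3] process these signals with layers that commute with rotations. A change of viewpoint or shape is seldom an exact rotation, so it also matters how the networks respond to other perturbations.

Gao, Gama and Ribeiro [1] compare outputs modulo rotations. For a diffeomorphism within $\epsilon$ of a rotation, they give the first-order bound $8K\epsilon\|x\|$ on the change of the output, where $K$ is a product of layer constants. Related upper bounds hold for scattering transforms, convolutional kernel networks and manifold networks [4–7]. These results leave open whether a well-chosen network can do much better on a chosen family of perturbations. For instance, the experiments of [1] move points along latitudes, and a planar CNN can ignore the analogous shears exactly.

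The closest lower bounds that we know are those of Nicola and Trapasso [8] and Getter and Trapasso [9]. They construct harmful deformations for Euclidean scattering transforms. In the lower bounds of this paper, both the network and the deformation are arbitrary. The contributions are the following.

(i) *Sensitivity of spherical convolutional filters (Section 3).* We identify a perturbation size $D(\tau)$ that controls the response of harmonic filters from both sides [Prop. 1].

(ii) *Sensitivity of Spherical CNNs (Section 4).* Each smooth non-rigid perturbation affects every network by at least a multiple of $\Delta/\log(eK/\Delta)$ [Thm. 1]. Our main result is that each network with $\Delta>0$ has sensitivity comparable to $D(\tau)$, uniformly over small perturbations [Thm. 2]. Explicit ReLU networks show that the logarithm is optimal [Thm. 3].

The proofs compose a perturbation with random rotations. This model was studied by Ledrappier, Shub, Simó and Wilkinson [10], and closed groups of homeomorphisms containing $\mathrm{SO}(3)$ by Kwakkel and Tal [11]. Exponential mixing of random area-preserving maps, and its analysis in negative Sobolev norms, are known in considerable generality [12, 13]. Lemma 4 is a result of that type, for which we give a direct proof and claim no novelty. We also use Kakutani's product argument [14] and a version of Clarke's directional derivative [15]. Section 5 concludes, and the appendices contain the proofs.

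## 2. Spherical Convolutional Neural Networks

### 2.1. Spherical signal

Let $\mu$ be the normalized area measure on the unit sphere $\mathbb S_2\subset\mathbb R^3$. A signal is a real function $x\in L^2(\mu)$, with norm $\|x\|$ and mean $\bar x$. The norm in [1] is written with $d\theta\,d\phi$. We use area because it has the rotation invariance on which the proofs in [1] rely.

Let $\|f\|_{\rm Lip}$ be the larger of $\sup|f|$ and the Lipschitz constant of $f$ with respect to arc length. Its dual norm is
$$\|x\|_*=\sup\{\langle x,f\rangle:\|f\|_{\rm Lip}\le1\}\le\|x\|.$$

The space $E_k$ of spherical harmonics of degree $k$ has a real orthonormal basis $(Y_{km})_m$. The projection $\Pi_k$ onto $E_k$ has kernel $(2k+1)P_k(u\cdot w)$, where $P_k$ is the Legendre polynomial. Weak convergence in $L^2$ is written $\rightharpoonup$.

### 2.2. Spherical convolutional neural network

We use the model of [1]. With $u_0$ the north pole, a filter $h$ acts by
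$$Hx(u)=\int_{\mathrm{SO}(3)}h(r^{-1}u)\,x(ru_0)\,dr=\int\kappa(u\cdot w)\,x(w)\,d\mu(w),$$
where $\kappa(u\cdot u_0)$ is the average of $h$ over the latitude of $u$. A Spherical CNN $\Phi$ consists of $L\ge1$ layers
$$x_\ell^g=\sigma_\ell\Big(\sum_fH_\ell^{fg}x_{\ell-1}^f\Big).$$
It has one input feature, one output feature, and at most $F$ features in each layer. The filters satisfy $\|h\|_{\rm Lip}\le C_h$ and the nonlinearities are $C_\sigma$-Lipschitz. Put
$$K=C_h^LC_\sigma^LF^{L-1}.$$
We abbreviate the rotation distance between two outputs as
$$d(x,y)=\|\Phi(x)-\Phi(y)\|_{\mathrm{SO}(3)}=\min_{r\in \mathrm{SO}(3)}\|\Phi(x)-\Phi(y)\circ r\|.$$

**Lemma 1.** *The function $d$ is a pseudometric, and $d(x\circ r,x)=0$ for every rotation $r$. There are a seminorm $q$ and numbers $\delta_N\to0$ such that*
$$d(x,y)\le q(x-y)\le K\|x-y\|_*,\qquad q(x-\Pi_{\le N}x)\le\delta_N\|x\|_*.\tag{1}$$
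*In particular, $x_n\rightharpoonup0$ implies $q(x_n)\to0$.*

*Proof.* See Appendix A.

The lower bounds use no other property of the network. They therefore also allow biases and Lipschitz invariant readouts, with $K$ adjusted for the readout.

## 3. Sensitivity of Spherical Convolutional Filters

### 3.1. Perturbation size modulo rotations

A perturbation is a $C^1$ diffeomorphism $\tau$ of $\mathbb S_2$, acting by $x\mapsto x\circ\tau$. Let $\rho_\tau$ be the area Jacobian of $\tau^{-1}$, so that $\int f\circ\tau\,d\mu=\int f\rho_\tau\,d\mu$.

**Definition 1 (Perturbation size).** Regarding $\tau$ and $r$ as $\mathbb R^3$-valued functions, set
$$D(\tau)=\min_{r\in\mathrm{SO}(3)}\|\tau-r\|+\|\rho_\tau-1\|.$$
We call $\tau$ *centered* if the identity attains the minimum. We call it *admissible* if $\sup_u|\tau u-r_0u|\le1/2$ for some rotation $r_0$.

The perturbations in the theorems of [1] are admissible. Replacing $\tau$ by $r^{-1}\tau$, with $r$ a minimizer, centers it and preserves both its size and its admissibility.

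### 3.2. Two-sided bound for filters

**Proposition 1.** *Let $\tau$ be centered, and put $Ax=x\circ\tau-x$. Then*
$$\|A^*f\|\le2D(\tau)\|f\|_{\rm Lip},\qquad \|Ax\|_*\le2D(\tau)\|x\|.\tag{2}$$
*If $\tau$ is also admissible, then for each $k\ge1$,*
$$\sum_m\|A^*Y_{km}\|^2\ge c_kD(\tau)^2,\tag{3}$$
*where $c_k>0$ depends only on $k$.*

*Proof.* See Appendix A.

Thus $\tau$ can change the output of each filter $\Pi_k$, $k\ge1$, by an amount of order $D(\tau)$. This is not yet a lower bound for a network. The nonlinear layers might discard the change, or the rotation in $d$, which depends on the signal, might absorb it.

## 4. Sensitivity of Spherical Convolutional Neural Networks

**Definition 2 (Sensitivity and selectivity).** For a network $\Phi$, let
$$S(\tau)=\sup_{x\ne0}\frac{d(x\circ\tau,x)}{\|x\|},\qquad \Delta=\sup_{x\ne0}\frac{d(x,\bar x)}{\|x\|}.$$

The sensitivity $S(\tau)$ is the quantity bounded in [1]. It is unchanged when $\tau$ is composed with rotations. The selectivity satisfies $\Delta\le K$, and it vanishes exactly when $\Phi(x)$ depends only on $\bar x$. Such a network ignores all area-preserving maps, so the assumption $\Delta>0$ below is necessary.

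### 4.1. One perturbation and all networks

A tangent vector field is *rigid* if it has the form $u\mapsto a\times u$ with $a\in\mathbb R^3$.

**Theorem 1 (Cost of selectivity).** *Let $\tau$ be a smooth diffeomorphism that is not an isometry. There is $c_\tau>0$ such that every Spherical CNN with $\Delta>0$ satisfies*
$$S(\tau)\ge c_\tau\frac{\Delta}{\log(eK/\Delta)}.$$
*Let $\tau_\epsilon$ be the flow of a smooth non-rigid field $v$. There are $c_v,\epsilon_v>0$ such that every such network satisfies*
$$S(\tau_\epsilon)\ge c_v\,\epsilon\,\frac{\Delta}{\log(eK/\Delta)},\qquad 0<\epsilon\le\epsilon_v.\tag{4}$$

*Proof.* See Appendix B.

The linear rate in $\epsilon$ therefore cannot be improved for any selective network along any smooth non-rigid flow. At fixed selectivity and fixed layer constants, the sensitivity can decay no faster than $1/L$ with depth.

### 4.2. One network and all perturbations

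The constants in Theorem 1 depend on the perturbation. The main result is uniform in the perturbation and assumes no bound on its derivatives.

**Theorem 2 (Two-sided stability).** *For every Spherical CNN $\Phi$ with $\Delta>0$ there is $c_\Phi>0$ such that every admissible $\tau$ satisfies*
$$c_\Phi\min\{1,D(\tau)\}\ \le\ S(\tau)\ \le\ 2K\,D(\tau).$$

*Proof.* See Appendix C.

Any two selective networks thus have the same sensitivity, up to constant factors, on all admissible perturbations with $D(\tau)\le1$. No choice of filters, nonlinearities, width or depth gives $S(\tau_n)=o(D(\tau_n))$ along any sequence of such perturbations of positive size. The constant $c_\Phi$ comes from a compactness argument and is not explicit.

**Remark 1 (Comparison with the size in [1]).** An area-preserving map supported in a cap of radius $\delta$ has $D=O(\delta^2)$, however large its gradient. In the other direction, the gradient condition of [1] involves only $\partial_\theta\tau^\theta$ and $\partial_\phi\tau^\phi$, which do not control the Jacobian. Take a nonzero smooth cutoff $0\le\chi\le1$ with compact support in $(0,\pi)$ and a large integer $M$, and consider
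$$(\theta,\phi)\mapsto(\theta,\phi)+\frac{\chi(\theta)}{2M}(\sin M\phi,\ \sin M\theta).$$
The displacement is a contraction, so this is a diffeomorphism. Its size in the sense of [1] is $O(1/M)$. Its Jacobian is $1-\frac14\chi^2\cos M\theta\cos M\phi+O(1/M)$, so $D$ stays bounded away from zero. By Theorem 2, so does $S$ for every selective network. A valid upper bound on $S$ must therefore control the full Jacobian.

**Remark 2 (Other groups).** The lower bounds do not extend to arbitrary groups. On the torus, a translation-equivariant network whose first-layer filters depend only on $u_2$ can have $\Delta>0$. Yet it ignores every shear $(u_1,u_2)\mapsto(u_1+f(u_2),u_2)$.

### 4.3. Networks of least sensitivity

**Theorem 3 (Optimality of the logarithm).** *For each $n\ge1$ there is a three-layer ReLU Spherical CNN without biases that has $F=2n+4$, $\sqrt3/2\le\Delta\le1$ and $K\le e^{Cn}$, with $C$ absolute. For the flow of every smooth field $v$, it satisfies*
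$$S(\tau_\epsilon)\le C_v\,\epsilon/n,\qquad0<\epsilon\le1,$$
*where $C_v$ is independent of $n$.*

*Proof.* See Appendix D.

Since $\log(eK/\Delta)=O(n)$, this one sequence of networks attains the order of (4) for all smooth non-rigid fields at once.

## 5. Conclusions

The linear stability of Spherical CNNs has a converse that holds network by network. Unless a network depends only on the mean, its worst-case response to a small perturbation is comparable to the displacement modulo rotations plus the change of area, both measured in $L^2$. Design can change only the constant. Along a fixed smooth non-rigid flow, the best constant is smaller than the selectivity by a logarithmic factor. These statements concern the worst signal, and they leave room for greater robustness on a restricted class of data.

## Appendix A. Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* The layers commute with rotations, and rotations preserve the norm. This gives the claims about $d$.

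Put $q(x)=(K/C_h)\max_g\|H_1^gx\|$. Every filter satisfies $\sup|Hx|\le C_h\|x\|_*$. Each layer after the first therefore multiplies the largest feature difference by at most $C_hC_\sigma F$. This proves the first part of (1).

The operator $H_N=H(I-\Pi_{\le N})$ is self-adjoint. Its kernel $\kappa_N$ is the tail of the harmonic expansion of $\kappa$, viewed as a function on the sphere. By Cauchy–Schwarz,
$$\|H_Ny\|_{\rm Lip}\le\max\{\|\kappa_N\|,\|\nabla\kappa_N\|\}\,\|y\|.$$
The maximum tends to zero because a Lipschitz function lies in the Sobolev space $H^1$. Duality gives the second part of (1). The last claim follows from $q(x)\le K\|\Pi_{\le N}x\|+\delta_N\|x\|$. ∎

*Proof of Proposition 1.* With $\rho=\rho_\tau$, we have
$$A^*f=\rho\,f\circ\tau^{-1}-f=(\rho-\sqrt\rho)\,f\circ\tau^{-1}+(\sqrt\rho-1)f+\sqrt\rho\,(f\circ\tau^{-1}-f).$$
Let $\|f\|_{\rm Lip}\le1$. The first two terms together are bounded pointwise by $|\rho-1|$. The third has norm $\|f-f\circ\tau\|\le\frac\pi2\|\tau-\mathrm{id}\|$. This and duality prove (2).

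The addition formula and a change of variables give
$$\frac1{2k+1}\sum_m\|A^*Y_{km}\|^2=\|\rho-1\|^2+2\int\big(1-P_k(u\cdot\tau u)\big)\,d\mu.$$
Since $\tau$ is centered and admissible, $\|r_0-\mathrm{id}\|\le1$. Every rotation satisfies $\sup|r_0-\mathrm{id}|=\sqrt{3/2}\,\|r_0-\mathrm{id}\|$, so $\sup|\tau-\mathrm{id}|\le7/4$.

Since $P_k<1$ on $(-1,1)$ and $P_k'(1)>0$, there is $c>0$ with $1-P_k(u\cdot w)\ge c|u-w|^2$ whenever $|u-w|\le7/4$. This proves (3). ∎

## Appendix B. Proof of Theorem 1

Let $r_1,r_2,\dots$ be independent Haar rotations. Put $g_0=\mathrm{id}$ and $g_n=r_1\tau r_2\tau\cdots r_n\tau$. The triangle inequality gives
$$d(x\circ g_n,x)\le S(\tau)\sum_{i<n}\|x\circ g_i\|.\tag{5}$$
We show that $n$ steps bring $x$, or a small modification of it, exponentially close to $\bar x$. The first lemma treats maps that change area.

**Lemma 2.** *Let $\tau$ be any perturbation, and put $a=\int\sqrt{\rho_\tau}\,d\mu$. Then $\Delta\le2nS(\tau)+2Ka^{n/2}$ for all $n\ge1$.*

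Since $\|\sqrt{\rho_\tau}-1\|^2=2-2a$, we have $a<1$ unless $\tau$ preserves area.

*Proof.* The densities $\rho_n=\rho_{g_n}$ satisfy
$$\rho_n(u)=\rho_{n-1}(u)\,\rho_\tau(r_n^{-1}g_{n-1}^{-1}u).$$
Given $r_1,\dots,r_{n-1}$, the last argument is uniform on the sphere. Hence $\mathbb E\rho_n(u)=1$ and $\mathbb E\sqrt{\rho_n(u)}=a^n$.

Let $z=x$ where $\rho_n\le1$, and $z=\bar x$ elsewhere. Both $1_{\{\rho_n>1\}}$ and $\rho_n1_{\{\rho_n\le1\}}$ are at most $\sqrt{\rho_n}$. Therefore
$$\mathbb E\|z-x\|^2\le a^n\|x\|^2,\qquad\mathbb E\|z\circ g_n-\bar x\|^2\le a^n\|x\|^2.$$
Also $|z|\le|x|+|\bar x|$, so $\mathbb E\|z\circ g_i\|\le2\|x\|$. Apply (5) to $z$ and take expectations in
$$d(x,\bar x)\le d(x,z)+d(z,z\circ g_n)+d(z\circ g_n,\bar x).\qquad∎$$

For area-preserving maps we follow the energy in each harmonic degree. Appendix C needs this for limits of maps, so we use the following setting.

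Let $(U,U')$ be a random pair of points, each uniform on $\mathbb S_2$, and let $\Gamma$ be the support of its law. Define
$$Tx(U)=\mathbb E[x(U')\mid U].$$
This is a contraction of $L^2$ that fixes constants and preserves means. For $j,k\ge1$ put
$$p_{jk}=\frac1{2j+1}\sum_m\|\Pi_kTY_{jm}\|^2.$$
Since $T$ and $T^*$ are contractions,
$$\sum_kp_{jk}\le1,\qquad\sum_j(2j+1)p_{jk}\le2k+1.\tag{6}$$

**Lemma 3.** *(a) If $y_0$ has mean zero and $y_n=T(y_{n-1}\circ r_n)$, then*
$$\mathbb E\|\Pi_ky_n\|^2=\sum_j\|\Pi_jy_0\|^2(p^n)_{jk}.$$

*(b) Suppose a nonzero sequence $f_j\to0$ satisfies $|f|\le p|f|$. Then there is a finite nonempty set $\Lambda$ of positive degrees such that $Z=\sum_{j\in\Lambda}(2j+1)P_j$ satisfies*
$$Z(u'\cdot w')=Z(u\cdot w)\quad\text{for all }(u,u'),(w,w')\in\Gamma.\tag{7}$$
*If $\Gamma$ is also the graph of a continuous map, that map belongs to $\mathrm O(3)$.*

*Proof.* Schur orthogonality gives
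$$\mathbb E_r[(y\circ r)\otimes(y\circ r)]=\sum_j\frac{\|\Pi_jy\|^2}{2j+1}\,\Pi_j.$$
Part (a) follows by induction.

For (b), let $\Lambda$ be the set where $|f|$ is maximal. By (6), $\sum_{k\in\Lambda}p_{jk}=1$ for $j\in\Lambda$. On $E_\Lambda=\bigoplus_{j\in\Lambda}E_j$, the contraction $\Pi_\Lambda T$ thus has squared Hilbert–Schmidt norm $\dim E_\Lambda$. So it is orthogonal, and $T$ maps $E_\Lambda$ orthogonally onto itself.

Equality in the conditional Jensen inequality now gives $Y(U')=TY(U)$ almost surely for $Y\in E_\Lambda$. By continuity this identity holds on $\Gamma$. Summing $Y(u')Y(w')$ over an orthonormal basis proves (7).

Finally, $Z'(1)>0$, so a continuous map satisfying (7) preserves all sufficiently small distances. It agrees locally with an orthogonal map, and globally by connectedness. ∎

Put $\omega_k=1/(2k+1)$. The generating function of the Legendre polynomials gives
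$$Q(y):=\sum_k\omega_k\|\Pi_ky\|^2=\iint\frac{y(u)y(w)}{|u-w|}\,d\mu(u)\,d\mu(w).$$
If $\|f\|_{\rm Lip}\le1$, then $\sum_k(2k+1)\|\Pi_kf\|^2\le\|f\|^2+\|\nabla f\|^2\le2$. Hence
$$\|y\|_*^2\le2Q(y).\tag{8}$$

**Lemma 4.** *Let $\tau$ be smooth, area-preserving and not an isometry. There are $C$ and $\gamma<1$ such that*
$$\mathbb E\|x\circ g_n-\bar x\|_*\le C\gamma^n\|x\|$$
*for all $x$ and $n$. The constants are uniform over a smooth family of such maps indexed by a compact interval.*

*Proof.* Take $U'=\tau U$, so that $Tx=x\circ\tau$. Let $p$ act on complex sequences with the norm $\sup_j|f_j|/\omega_j$. The corresponding operator norm is $\|p^n\|_\omega=\sup_j(p^n\omega)_j/\omega_j$. By Lemma 3(a) and (8), it suffices to show that this norm decays exponentially.

For points $u,w$ at angle $\vartheta$, let
$$b_n(\vartheta)=\mathbb E\frac{|u-w|}{|g_n^{-1}u-g_n^{-1}w|},\qquad e_n(\vartheta)=\frac{b_n(\vartheta)-b_n(0)}{2\sin(\vartheta/2)}.$$
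The expectation depends only on $\vartheta$, because $g_n^{-1}$ begins with a Haar rotation. As $w$ moves from $u$ along a great circle, $(g_n^{-1}w-g_n^{-1}u)/\vartheta$ is smooth and nonzero on $[0,\pi]$. So $b_n$ and $e_n$ are smooth there.

By Lemma 3(a), a change of variables and the addition formula,
$$\frac{(p^n\omega)_j}{\omega_j}=(2j+1)\iint P_j(u\cdot w)\frac{b_n(\vartheta)}{|u-w|}\,d\mu\,d\mu=b_n(0)+(2j+1)\hat e_n(j),\tag{9}$$
where $\hat e(j)=\frac12\int_0^\pi e(\vartheta)P_j(\cos\vartheta)\sin\vartheta\,d\vartheta$. Parseval's identity for the gradient gives $j(j+1)(2j+1)\hat e(j)^2\le\sup|e'|^2$, so
$$(2j+1)|\hat e(j)|\le\sqrt{2/j}\,\sup|e'|.\tag{10}$$

We have $b_1(0)=\mathbb E|M\xi|^{-1}$, where $M$ is the differential of $\tau^{-1}$ at a uniform point and $\xi$ is a uniform unit tangent vector there. The ellipse $\{\xi:|M\xi|\le1\}$ has area $\pi$. Computing this area in polar coordinates gives $\mathbb E|M\xi|^{-2}=1$. Since $\tau$ is not an isometry, Cauchy–Schwarz is strict and $b_1(0)<1$.

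By (9) and (10), $p$ is bounded, and setting finitely many rows to zero leaves an operator of norm less than one. By the Fredholm alternative, any spectral value of modulus at least one is an eigenvalue. An eigenvector would satisfy $f_j\to0$ and $|f|\le p|f|$, so Lemma 3(b) would make $\tau$ an isometry. Hence the spectral radius is less than one.

For a smooth family, (9) and (10) show that each $\|p^n\|_\omega$ is continuous in the parameter. Each parameter therefore has a neighborhood on which some fixed power of $p$ has norm below $1/2$. Compactness gives uniform constants. ∎

*Proof of Theorem 1.* Use Lemma 2 if $\tau$ changes area, and Lemma 4 with (5) otherwise. In both cases there are $C\ge1$ and $0<\gamma<1$, depending only on $\tau$, such that
$$\Delta\le2nS(\tau)+CK\gamma^n\quad\text{for all }n\ge1.$$
The choice $n=\lceil\log(2CK/\Delta)/\log(1/\gamma)\rceil$ gives $S(\tau)\ge\Delta/(4n)$. This is the first claim.

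For the flow, choose $t_0>0$ such that $\tau_t$ is not an isometry for $0<t\le2t_0$. If $\operatorname{div}v\not\equiv0$, choose it so that none of these maps preserves area. The constants above are then uniform for $t\in[t_0,2t_0]$.

For $\epsilon\le t_0$, put $m=\lceil t_0/\epsilon\rceil$. Then $m\epsilon\in[t_0,2t_0]$, and
$$S(\tau_{m\epsilon})\le S(\tau_\epsilon)\sum_{i<m}\sup\sqrt{\rho_{\tau_{i\epsilon}}}\le C_vS(\tau_\epsilon)/\epsilon.$$
This proves (4). ∎

## Appendix C. Proof of Theorem 2

The upper bound follows from (1) and (2) after centering $\tau$. For the lower bound we first need a qualitative statement.

**Lemma 5.** *Let $\Delta>0$. If the $\tau_n$ are admissible and $S(\tau_n)\to0$, then $\min_r\|\tau_n-r\|\to0$.*

*Proof.* It suffices to prove the conclusion along a subsequence. Lemma 2 forces $\int\sqrt{\rho_{\tau_n}}\,d\mu\to1$, and hence $\rho_{\tau_n}\to1$ in $L^1$.

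Along a subsequence, $(U,\tau_nU)$ converges in law to a pair $(U,U')$ with uniform marginals, and the rotations in the definition of admissibility converge to some $r_0$. Then $|u'-r_0u|\le1/2$ on $\Gamma$.

For continuous $x$ we have $x\circ\tau_n\rightharpoonup Tx$, so $d(Tx,x)=0$ by Lemma 1. By density this holds for every $x$. Starting from $y_0=x-\bar x$, the signals of Lemma 3(a) therefore satisfy, for all $i$,
$$d(x,\bar x)^2=d(\bar x+y_i,\bar x)^2\le2K^2Q(y_i).\tag{11}$$

By (6) and Jensen's inequality, $p$ is a contraction of $\ell^2$ with weights $2j+1$. Suppose it has no nonzero fixed vector. By the mean ergodic theorem, the Cesàro means of $(p^i)_{jk}$ tend to zero. By dominated convergence, so do those of $\mathbb E\|\Pi_ky_i\|^2$ for each $k$. Since $\|y_i\|\le\|y_0\|$ and $\omega_k\to0$, so do those of $\mathbb EQ(y_i)$. Then (11) gives $\Delta=0$, a contradiction.

So a nonzero fixed vector exists, and Lemma 3(b) applies. Taking $u=w$ in (7) gives $u'=\pm w'$, since $Z<Z(1)$ on $(-1,1)$. Both points lie within $1/2$ of $r_0u$, so $u'=w'$.

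The compact set $\Gamma$ projects onto the whole sphere, so it is the graph of a continuous map $r$. By Lemma 3(b), $r$ is orthogonal. It is a rotation because it lies within $1/2$ of $r_0$. Finally,
$$\|\tau_n-r\|^2\to\mathbb E|U'-rU|^2=0.\qquad∎$$

*Proof of the lower bound.* Suppose it fails. Then there are centered admissible maps $\tau_n$ with
$$\epsilon_n=D(\tau_n)>0,\qquad s_n=\min\{1,\epsilon_n\},\qquad S(\tau_n)/s_n\to0.$$
Put $A_nx=(x\circ\tau_n-x)/\epsilon_n$. By (2),
$$\|A_nx\|_*\le2\|x\|,\qquad\|A_n^*f\|\le2\|f\|_{\rm Lip}.\tag{12}$$
Step 1 shows that the normalized perturbations vanish at every fixed scale. Steps 2 and 3 show that they cannot escape to ever finer scales either.

**Step 1. Along a subsequence, every smooth $z$ satisfies**
$$(z\circ\tau_n-z)/s_n\rightharpoonup0.\tag{13}$$

If $\inf\epsilon_n>0$, this follows from Lemma 5. Otherwise we may assume that $s_n=\epsilon_n\to0$, and that the bounded sequence $v_n=(\tau_n-\mathrm{id})/\epsilon_n$ converges weakly in $L^2$ to some $v$.

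The functions $|\tau_nu-u|^2/\epsilon_n$ tend to zero in $L^1$. They equal $-2v_n(u)\cdot u$, so $v$ is tangent. Up to a constant, they also bound the Taylor remainder $A_nz-v_n\cdot\nabla z$. Since $A_nz$ is bounded in $L^2$, we get
$$A_nz\rightharpoonup v\cdot\nabla z.$$
Centering makes each $v_n$, and hence $v$, orthogonal to the rigid fields. It remains to prove that $v=0$.

For smooth $z$ and $y\in L^2$, define
$$\lambda_z(y)=\limsup_{\|z'-z\|\to0,\ t\downarrow0}\frac{d(z'+ty,z')}{t}.$$
Because the base point $z'$ varies, the triangle inequality and the symmetry of $d$ make $\lambda_z$ a seminorm. It satisfies $\lambda_z(y)\le K\|y\|$.

Take $y=v\cdot\nabla z$. For any signal $z''$, (1) and (12) give
$$d(z''+\epsilon_ny,z'')\le S(\tau_n)\|z''\|+\epsilon_n\,q(A_nz-y)+2K\epsilon_n\|z''-z\|.$$
Sum this over $z''=z'+i\epsilon_ny$ for $0\le i<\lfloor t/\epsilon_n\rfloor$, and let $n\to\infty$. The sums of the first two terms tend to zero, leaving
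$$d(z'+ty,z')\le2Kt\,\big(\|z'-z\|+t\|y\|\big).$$
Thus $\lambda_z(v\cdot\nabla z)=0$.

Let $W$ be the set of $L^2$ tangent fields $\tilde v$ that are orthogonal to the rigid fields and satisfy $\lambda_z(\tilde v\cdot\nabla z)=0$ for all smooth $z$. It is a closed, rotation-invariant linear space containing $v$.

Suppose $v\ne0$. Averaging its rotations against a smooth approximate identity on $\mathrm{SO}(3)$ gives a nonzero smooth field $\tilde v\in W$, which is non-rigid. Let $\varphi_t$ be its flow, let $x$ be smooth, and put $x_t=x\circ\varphi_t$. Then
$$x_{t+h}=x_t+h\,\tilde v\cdot\nabla x_t+o(h)\quad\text{in }L^2,$$
so $d(x_{t+h},x_t)=o(h)$. The function $t\mapsto d(x_t,x)$ has derivative zero everywhere and therefore vanishes. By density $S(\varphi_t)=0$ for all $t$, contradicting Theorem 1. This proves (13).

**Step 2. Some harmonic degree is visible to the network.**

Define
$$\lambda(y)=\sup_{z\in L^2,\ t\ne0}\frac{d(z+ty,z)}{|t|}.$$
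This is a rotation-invariant seminorm bounded by $K\|y\|$. By density, smooth $z$ suffice in the supremum.

If $\chi_k$ is the character of $E_k$, then $\Pi_ky=(2k+1)\int\chi_k(r)\,y\circ r\,dr$ and $\int|\chi_k|\,dr\le1$. Hence
$$\lambda(\Pi_ky)\le(2k+1)\lambda(y).\tag{14}$$
If $\lambda$ vanished on every $E_k$ with $k\ge1$, it would vanish on all mean-zero signals, and $\Delta$ would be zero. Fix $k\ge1$ such that $\lambda$ does not vanish on $E_k$. By irreducibility, $\lambda$ is a norm on $E_k$.

**Step 3. For each $f\in E_k$, we have $\|A_n^*f\|\to0$ along a subsequence.**

Put $y_n=A_n^*f$. By (12), $\|y_n\|\le B:=2\|f\|_{\rm Lip}$. By (13), $\langle y_n,z\rangle=\langle f,A_nz\rangle\to0$ for smooth $z$. So $y_n\rightharpoonup0$ and $q(y_n)\to0$. Adding $y_n$ to a signal thus has a vanishing effect on the output. We use it to produce a small visible change at each application of $\tau_n$.

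Since $\|A_ny_n\|_*\le2B$, a diagonal argument gives a subsequence along which $\Pi_jA_ny_n\to\zeta_j\in E_j$ for all $j\ge0$. Put $\zeta^N=\sum_{j\le N}\zeta_j$. By (1),
$$\limsup_n\,q(A_ny_n-\zeta^N)\le2B\delta_N.\tag{15}$$

Fix $N\ge k$, a smooth signal $z$ and a real number $t$. With $m_n=\lceil1/s_n\rceil$, put
$$z_i=z+\frac{it}{m_n}\zeta^N,\qquad x_i=z_i+\frac{t}{m_n\epsilon_n}\,y_n,\qquad0\le i\le m_n.$$
We have $m_n\epsilon_n\ge1$, so the $x_i$ are bounded in $L^2$ uniformly in $i$ and $n$. Direct substitution gives
$$x_i\circ\tau_n-x_{i+1}=(z_i\circ\tau_n-z_i)+\frac t{m_n}(A_ny_n-\zeta^N).$$
Pass from $z$ to $x_0$, then from each $x_i$ through $x_i\circ\tau_n$ to $x_{i+1}$, and finally from $x_{m_n}$ to $z+t\zeta^N$. This yields
$$
\begin{aligned}
d(z+t\zeta^N,z)\le{}&2|t|\,q(y_n)+m_nS(\tau_n)\max_i\|x_i\|\\
&+m_n\max_i q(z_i\circ\tau_n-z_i)+|t|\,q(A_ny_n-\zeta^N).
\end{aligned}
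$$
The first two terms tend to zero, since $m_n\le2/s_n$. The third tends to zero by (13) and Lemma 1, because the $z_i$ are bounded combinations of two fixed smooth functions. With (15), we obtain $\lambda(\zeta^N)\le2B\delta_N$.

By (14), $\lambda(\zeta_k)\le2(2k+1)B\delta_N$ for every $N\ge k$. Step 2 then gives $\zeta_k=0$, and so
$$\|A_n^*f\|^2=\langle A_ny_n,f\rangle\to\langle\zeta_k,f\rangle=0.$$

**Conclusion.** Apply Step 3 successively to the basis functions $Y_{km}$. Along a subsequence, $\sum_m\|A_n^*Y_{km}\|^2\to0$. By (3), this sum is at least $c_k>0$, a contradiction. ∎

## Appendix D. Proof of Theorem 3

Fix a smooth function $\eta$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $V_j=\sum_k\eta(2^{-j}k)\Pi_k$. We use the standard localization estimate [16, Section 2.6]: at angle $\vartheta$, the kernel of $V_j$ is at most $C4^j(1+2^j\vartheta)^{-4}$ in absolute value. Write $\|\cdot\|_1$ for the $L^1(\mu)$ norm and $[\cdot,\cdot]$ for the commutator. Integrating the estimate gives
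$$\|V_jy\|_1\le C\|y\|_1,\qquad\|[V_j,b]y\|_1\le C2^{-j}\|b\|_{\rm Lip}\|y\|_1.\tag{16}$$

**The network.** Define
$$\nu(x)=\sum_{j=0}^n2^{-j}\|V_j(x-\bar x)\|_1,\qquad\psi(x)=\frac1n\sum_{k=1}^n\big(\bar x-2^k\nu(x)\big)_+.$$
The first layer computes the positive and negative parts of $\Pi_0x$ and of $(V_j-\Pi_0)x$ for $0\le j\le n$. With constant filters, the second layer computes the $n$ summands of $\psi$, and the third averages them. The output is the constant signal $\psi(x)$. All filters have $\|h\|_{\rm Lip}\le C8^n$, so $K\le e^{Cn}$.

Since $0\le\psi(x)\le\psi(\bar x)\le\|x\|$, we have $\Delta\le1$. The signal $x(u)=1+u_3$ has $\nu(x)\ge1/2$, so $\psi(x)=0$. It also has $\psi(\bar x)=1$ and $\|x\|=2/\sqrt3$. Hence $\Delta\ge\sqrt3/2$.

**A commutator estimate.** Let $x$ be smooth, and put
$$y=x-\bar x,\qquad\alpha_j=2^{-j}\|V_jy\|_1,\qquad\Sigma=\sum_{j\ge0}\alpha_j.$$
By (16), $\Sigma\le\nu(x)+C2^{-n}\|x\|$.

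Write $v\cdot\nabla=\sum_{a=1}^3b_aX_a$, where $X_a=(e_a\times u)\cdot\nabla$ and $b_a=v\cdot(e_a\times u)$. The rotation generators $X_a$ commute with every $V_j$. Since $b_a$ is smooth, we can write $b_a=\sum_{i\ge0}b_{ai}$, where $b_{ai}$ is a polynomial of degree less than $2^{i+1}$ with $\|b_{ai}\|_{\rm Lip}\le C_v4^{-i}$.

Put $m=\max\{i,j\}+2$. Multiplication by $b_{ai}$ changes harmonic degrees by less than $2^{i+1}$, so
$$[V_j,b_{ai}]X_ay=[V_j,b_{ai}]X_aV_my.$$
Bernstein's inequality on each circle about $e_a$ gives $\|X_aV_my\|_1\le2^{m+1}\|V_my\|_1$. With (16), this yields
$$\sum_{j\ge0}2^{-j}\|[V_j,v\cdot\nabla]y\|_1\le C_v\sum_{i,j\ge0}4^{-\min\{i,j\}}\alpha_{\max\{i,j\}+2}\le C_v\Sigma.\tag{17}$$
Integration by parts also gives
$$\Big|\int v\cdot\nabla y\,d\mu\Big|\le\sum_{a,i}|\langle X_ab_{ai},V_{i+1}y\rangle|\le C_v\Sigma.\tag{18}$$

**The sensitivity.** Let $x_t=x\circ\tau_t$ and $y_t=x_t-\bar x_t$. Then
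$$\partial_tV_jy_t=v\cdot\nabla V_jy_t+[V_j,v\cdot\nabla]y_t-\partial_t\bar x_t.$$
For smooth $f$, we have $\int\operatorname{sgn}(f)\,v\cdot\nabla f\,d\mu=-\int|f|\operatorname{div}v\,d\mu$. Together with (17) and (18), this gives, for almost every $t$,
$$|\partial_t\nu(x_t)|+|\partial_t\bar x_t|\le C_v\big(\nu(x_t)+2^{-n}\|x_t\|\big).$$
For almost every $t$, only the indices with $2^k\nu(x_t)<\bar x_t$ contribute to the derivative of $\psi(x_t)$. Summing two geometric series, we obtain
$$|\partial_t\psi(x_t)|\le\frac{C_v}n\sum_{\substack{1\le k\le n\\2^k\nu(x_t)<\bar x_t}}2^k\big(\nu(x_t)+2^{-n}\|x_t\|\big)\le\frac{4C_v}n\|x_t\|.$$
For $0\le t\le1$ we have $\|x_t\|\le C_v\|x\|$. Integrating over $[0,\epsilon]$ proves the bound for smooth signals, and density extends it to all signals. ∎
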